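# Non-Stationary Limits of the Two-Step Proximal-Point Algorithm for Dual Divergence Estimators in a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Mohamad and Broniatowski proposed a one-step and a two-step proximal-point algorithm for minimum divergence estimation. Limit points of the first are stationary, even for a nondifferentiable criterion, when the initial level set is a compact subset of the interior of the parameter space. They left the same question open for the second. We answer it negatively, for their dual criterion and their two-component Gaussian mixture.

For every Cressie–Read divergence other than that of the likelihood, and every small $\epsilon$, we construct a true density within a factor $1+O(\epsilon)$ of the standard normal. If the lower bound imposed on the proportions is at most $\epsilon^2$, the following holds almost surely for large samples. From every start that satisfies the level-set condition and whose proportion is bounded away from $0$, $1/2$ and $1$, the two-step algorithm moves the proportion by $O(\epsilon^{1/3})$ in total and has no stationary limit point. It also has none from almost every start close enough to the estimator.

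For divergences of negative index and any interior true mixture with distinct means, we give a second example. For each start in a fixed open set, one outlier of order $\log n$, chosen according to the start and the sample, freezes the proportion at a wrong value. The estimator and the one-step algorithm remain consistent.

**Index Terms.** Dual representation, Gaussian mixture, nonsmooth optimization, proximal-point algorithm, statistical divergence.

## Introduction

An EM iteration maximizes the log-likelihood minus a distance between conditional laws of the labels [4], [5]. Al Mohamad and Broniatowski [1]–[3] keep this proximal term and replace the log-likelihood by an estimated divergence. In their one-step algorithm all parameters move together. In their two-step algorithm the proportions of the mixture move first and the parameters of the components afterwards.

One of their criteria is the dual estimator of a $\varphi$-divergence [6], [7]. Let $\varphi$ be the Cressie–Read function of index $\gamma$, defined by $\varphi''(t)=t^{\gamma-2}$ and $\varphi(1)=\varphi'(1)=0$. Put $\varphi^\#(t)=t\varphi'(t)-\varphi(t)$, which equals $(t^\gamma-1)/\gamma$ for $\gamma\ne0$. Given a model $(p_\phi)_{\phi\in\Phi}$ and observations $y_1,\dots,y_n$, the criterion is

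$$F(\phi)=\sup_{\alpha\in\Phi}f_n(\phi,\alpha),\qquad f_n(\phi,\alpha)=\int\varphi'\Big(\frac{p_\phi}{p_\alpha}\Big)p_\phi-\frac1n\sum_{i=1}^n\varphi^\#\Big(\frac{p_\phi}{p_\alpha}(y_i)\Big).\tag{1}$$

The indices $-1$, $\frac12$ and $2$ correspond to Neyman's $\chi^2$, the Hellinger divergence and Pearson's $\chi^2$. For $\gamma=0$, the criterion is the normalized negative log-likelihood up to a constant. For other indices the supremum may create kinks.

Kinks do not harm the one-step algorithm: under a level-set condition, zero is a subgradient at each of its limit points [1, Proposition 4]. Remark 1 of [1] leaves the corresponding statement for the two-step algorithm as an open problem. Conclusion 2 of [1] nevertheless asserts stationarity for both algorithms in the Gaussian mixture. The related positive results known to us concern other criteria, namely likelihoods with a nondifferentiable penalty [10] and differentiable disparities [11].

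It is classical that block minimization can stop on a kink of a nonseparable function [8], [9]. This does not decide the question for (1), whose kinks are dictated by the model and the data. They might be absent from the relevant level sets, or matter only for exceptional samples and starting points.

We show that they matter, for every $\gamma\neq0$ and for true densities arbitrarily close to the model, provided small proportions are allowed. In our first example the criterion is nondifferentiable at its minimizers. The two-step algorithm fails from almost every start near them, so no requirement that the initial value be low can restore stationarity. In our second example, which needs $\gamma<0$, the model is correct except for one adversarial observation.

The first construction uses moment coordinates and normalized scores, which are familiar in the study of nearly homogeneous mixtures [12], [13]. The second uses a sign-change argument from total positivity [14]; see [15] for a recent use of such arguments for EM.

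Section I recalls the algorithms. Section II constructs the true density and determines the nonsmooth part of the criterion. Section III deduces the behavior of the iterates, summarized in Conclusion 1. Section IV treats the single outlier.

## I. The model and the algorithms

### A. Context and notations

Let $N$ be the standard normal density. As in [1, Section IV-A], we take $\phi=(\lambda,\mu)$ with $\mu=(\mu_1,\mu_2)$, and

$$p_\phi(y)=\lambda N(y-\mu_1)+(1-\lambda)N(y-\mu_2),\qquad\Phi=[\eta,1-\eta]\times[-M,M]^2,$$

where $0<\eta<\frac12$ and $M>0$. The function $f_n$ is smooth on $\Phi^2$, and $F(\phi)\ge f_n(\phi,\phi)=0$.

At an interior point, $\partial F(\phi)$ is the convex hull of the vectors $\nabla_\phi f_n(\phi,\alpha)$, where $\alpha$ runs over the maximizers in (1). A directional derivative of $F$ is the largest of the corresponding directional derivatives [16, Theorem 10.31]. We call $\phi$ *stationary* if $0\in\partial F(\phi)$.

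We call $\phi$ *admissible* if $F(\phi)<\min_{\partial\Phi}F$. This says exactly that $\{F\le F(\phi)\}$ is a compact subset of $\operatorname{int}\Phi$, which is assumption A2 of [1].

### B. The one-step and two-step recurrences

Let $h_i(j|\phi)$ be the conditional probability of label $j$ given $y_i$. The proximal term is

$$D_\psi(\phi,\phi')=\frac1n\sum_{i=1}^n\sum_{j=1}^2\psi\Big(\frac{h_i(j|\phi)}{h_i(j|\phi')}\Big)h_i(j|\phi').$$

Throughout, $\psi$ is convex and $\mathcal C^2$ on $(0,\infty)$, with $\psi(1)=\psi'(1)=0<\psi''(1)$ and $\psi''(t)\le C(t^C+t^{-C})$. This covers the EM choice $-\log t+t-1$ and the choice $\frac12(\sqrt t-1)^2$ used in the simulations of [1]. The continuity assumption A1 of [1] then holds.

The one-step algorithm takes $\phi^{k+1}\in\arg\min\{F+D_\psi(\cdot,\phi^k)\}$. If $\phi^0$ is admissible, $F(\phi^k)$ is nonincreasing and all limit points are stationary [1, Propositions 1 and 4].

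The two-step algorithm takes

$$\begin{aligned}\lambda^{k+1}&\in\arg\min_\lambda\{F(\lambda,\mu^k)+D_\psi((\lambda,\mu^k),\phi^k)\},\\ \mu^{k+1}&\in\arg\min_\mu\{F(\lambda^{k+1},\mu)+D_\psi((\lambda^{k+1},\mu),\phi^k)\}.\end{aligned}$$

Our statements hold for every choice of these minimizers. With $\bar\phi^k=(\lambda^{k+1},\mu^k)$, we have

$$F(\phi^{k+1})+D_\psi(\phi^{k+1},\phi^k)\le F(\bar\phi^k)+D_\psi(\bar\phi^k,\phi^k)\le F(\phi^k).\tag{2}$$

We call $(\lambda,\mu)$ *locked* if $\lambda$ is the unique global minimizer of $F(\cdot,\mu)$. If $\phi^k$ is locked, then $\lambda^{k+1}=\lambda^k$.

### C. Two auxiliary facts

The log-odds of label 1 given $y$ are $\xi+\Delta y$, where

$$\Delta=\mu_1-\mu_2,\qquad\xi=\log\frac\lambda{1-\lambda}-\Delta\frac{\mu_1+\mu_2}2.$$

Thus $D_\psi(\phi,\phi')$ depends only on $b=(\xi,\Delta)$ and $b'=(\xi',\Delta')$.

**Lemma 1.** *Suppose that each of $[0,1]$ and $[2,3]$ contains at least $c_0n$ observations, and that $n^{-1}\sum e^{c_0|y_i|}\le1/c_0$. Let $b'$ range over a fixed compact set. There are $c,C>0$, depending only on this set, $c_0$ and $\psi$, such that*

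$$D_\psi\ge c\min(1,|b-b'|^2),\qquad\text{and}\qquad|\nabla_bD_\psi|\le C|b-b'|\ \text{ if }|b-b'|\le c.$$

*Proof.* Let $\pi(x,x')$ be the contribution of one observation with log-odds $x$ and $x'$. It is monotone in $x$ on each side of $x'$, and has positive second derivative at $x=x'$. Hence $\pi\ge c\min(1,|x-x'|^2)$ for bounded $x'$. If one observation lies in $[0,1]$ and another in $[2,3]$, then $|x-x'|\ge c|b-b'|$ for at least one of them. Pairing the observations gives the first bound.

Both ratios of conditional probabilities lie between $e^{-|x-x'|}$ and $e^{|x-x'|}$. Therefore $|\partial_x\pi|\le C|x-x'|e^{C|x-x'|}$, and summation gives the second bound. ∎

Let $f_T$ be $f_n$ with the sample average replaced by the integral against a positive density $p_T$. The identity $\varphi(s)-\varphi(t)-\varphi'(t)(s-t)=t^\gamma\varphi(s/t)$, applied with $s=p_\phi/p_T$ and $t=p_\phi/p_\alpha$, gives

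$$f_T(\phi,\alpha)=\mathcal D(\phi)-\mathcal R(\phi,\alpha),\qquad\mathcal R(\phi,\alpha)=\int\Big(\frac{p_\phi}{p_\alpha}\Big)^\gamma\varphi\Big(\frac{p_\alpha}{p_T}\Big)p_T.\tag{3}$$

Here $\mathcal D(\phi)=\mathcal R(\phi,\phi)$ is the $\varphi$-divergence between $p_\phi$ and $p_T$.

The summands in (1), and their parameter derivatives of any fixed order, are bounded by $Ce^{C|y|}$. Our true densities have Gaussian tails. The uniform strong law of large numbers therefore gives $f_n\to f_T$, together with these derivatives, for an i.i.d. sample.

## II. The nonsmooth part of the estimated divergence

In Sections II and III we fix $\gamma\ne0$, $M$, $\psi$ and $\tau\in(0,\frac14)$. The constants $c,C$, and those in $O(\cdot)$, depend only on these. We take $\epsilon$ small enough and $0<\eta\le\epsilon^2$.

### A. Coordinates near the standard normal

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(N)$, and let $H_j$ be the monic Hermite polynomials. Put

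$$E_x(y)=e^{xy-x^2/2},\qquad S_x=\frac{E_x-1-xH_1}{x^2}=\sum_{j\ge2}\frac{x^{j-2}}{j!}H_j.$$

To $\phi$ we associate

$$m=\lambda\mu_1+(1-\lambda)\mu_2,\qquad v=\lambda(1-\lambda)\Delta^2,\qquad\nu=(1-2\lambda)\Delta.$$

These are local coordinates where $\Delta\ne0$, and there they determine $\phi$ up to relabeling. The numbers $\mu_j-m$ are the roots of $x^2-\nu x-v$. Consequently

$$|\nu|\le M+|m|,\qquad\Delta^2=\nu^2+4v.$$

The residue theorem, on a large circle, gives

$$\frac{p_\phi(y)}{N(y)}=E_m(y)\Big\{1+\frac v{2\pi i}\oint\frac{E_x(y-m)}{x(x^2-\nu x-v)}\,dx\Big\}.$$

The right side is smooth in $(m,v,\nu)$. It defines a Gaussian mixture whenever $v\geq0$.

We rescale by $m=\epsilon a$ and $v=\epsilon u$, and write $z=z(\phi)=(a,u,\nu)$. Then

$$p_\phi/N=1+\epsilon w_z+O(\epsilon^2),\qquad w_z=aH_1+uS_\nu.\tag{4}$$

For bounded $z$, the remainder and its $z$-derivatives of any fixed order are at most $C\epsilon^2e^{C|y|}$.

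Three motions of $\phi$ will be used.

- A common translation of the means acts as $\epsilon^{-1}\partial_a$.
- A dilation of the means about $m$ acts as $Z=2u\partial_u+\nu\partial_\nu$.
- A change of $\lambda$ at fixed $\mu$ acts as $(\Delta/\epsilon)X$, where

$$X=\partial_a+\nu\partial_u-2\epsilon\partial_\nu=\partial_a+\frac\nu{2u}Z-\Big(\frac{\nu^2}{2u}+2\epsilon\Big)\partial_\nu.\tag{5}$$

### B. Choice of the true density

Let $\nu_*=3M/4$ and $I=[-5M/4,5M/4]$. Let $w_e$ and $w_o$ be the even and odd parts of $y\mapsto S_{\nu_*}(y)$. For an even function $g$, define

$$\rho(\nu)=\frac{\langle g,S_\nu\rangle}{\|S_\nu\|},\qquad\chi=w_o(g-w_e),\qquad B=\langle H_1,\chi\rangle,\qquad\beta(\nu)=\langle S_\nu,\chi\rangle.$$

The function $\rho$ is even and $\beta$ is odd. The former will determine the smooth part of $F$, while $B$ and $\beta$ will determine its kink.

**Lemma 2.** *There are bounded even functions $g$ and $g_1$, orthogonal to the constants, with the following properties.*

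*(a) The function $\rho$ is positive on $I$, and its critical points in $I$ are $0$ and $\pm\nu_*$. Moreover $\rho''(0)>0>\rho''(\nu_*)$, $\rho(M)<\rho(0)$ and $\rho(\nu_*)=\|S_{\nu_*}\|$.*

*(b) $B\ne0$ and $\beta'(0)=\beta(\nu_*)=0$.*

*(c) The function $\nu\mapsto\langle g_1,S_\nu\rangle$ and its derivative vanish at $\nu_*$, and $\langle g_1,w_o^2\rangle=1$.*

*Proof.* For even $g\perp1$, put $d(\nu)=\langle g,S_\nu\rangle$, so that $\langle g,E_\nu\rangle=\nu^2d(\nu)$. The map $g\mapsto d$ is continuous from $L^2(N)$ into the space $\mathcal E$ of even $\mathcal C^3$ functions on $[-2M,2M]$. It sends $H_{2j}$ to $\nu^{2j-2}$. Bounded functions $g$ therefore give a dense subspace of $\mathcal E$.

A dense subspace is also dense in every closed affine subspace of finite codimension. It thus suffices to write our requirements as finitely many continuous linear equations on $d$, plus relatively open conditions, and to satisfy them in $\mathcal E$.

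The equations $\rho(\nu_*)=\|S_{\nu_*}\|$ and $\rho'(\nu_*)=0$ fix $d(\nu_*)$ and $d'(\nu_*)$. The rest of (a) is then open in the $\mathcal C^2(I)$ norm. Next, use

$$w_o=\nu_*^{-2}\big\{\tfrac12(E_{\nu_*}-E_{-\nu_*})-\nu_*y\big\},\qquad yE_\nu=(\partial_\nu+\nu)E_\nu,\qquad E_\nu E_{\nu'}=e^{\nu\nu'}E_{\nu+\nu'}.$$

Writing a bracket for a fixed linear combination of its entries, we obtain

$$\begin{aligned}\langle g,H_1w_o\rangle&=-2\nu_*^{-1}d(0)+[d(\nu_*),d'(\nu_*)],\\ \langle g,H_3w_o\rangle&=d'''(\nu_*)+[d(0),d''(0),d(\nu_*),d'(\nu_*),d''(\nu_*)],\\ \langle g,w_o^2\rangle&=2\nu_*^{-2}e^{\nu_*^2}d(2\nu_*)+[d(0),d(\nu_*),d'(\nu_*)].\end{aligned}$$

Up to additive constants independent of $g$, these three quantities are $B$, $6\beta'(0)$ and $\beta(\nu_*)$.

Choose a smooth even $\rho$ satisfying (a), avoiding the single value of $\rho(0)$ that gives $B=0$. Add to $d$ a multiple of $(\nu-\nu_*)^3$ times a narrow cutoff, extended evenly. This sets $d'''(\nu_*)$ as we wish with an arbitrarily small change in $\mathcal C^2$, so we can arrange $\beta'(0)=0$. Finally, modify $d$ near $\pm2\nu_*$, outside $I$, to obtain $\beta(\nu_*)=0$.

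Part (c) prescribes three linear functionals of $d$, which are independent by the last formula. ∎

Fix these functions and put $g_t=g+tg_1$. The true density will be

$$p_T=(1+\epsilon g_t)N\tag{6}$$

for a suitable $t=O(\epsilon)$. Large samples from it satisfy the hypothesis of Lemma 1 almost surely, with a fixed $c_0$. Define

$$L(z)=\langle g,w_z\rangle-\tfrac12\|w_z\|^2=\tfrac12\rho(\nu)^2-\tfrac12a^2-\tfrac12\big(u\|S_\nu\|-\rho(\nu)\big)^2.\tag{7}$$

For $u>0$ and $\nu\in I$, the function $L$ has exactly three critical points, all nondegenerate. Two are the maximizers $z_\pm=(0,1,\pm\nu_*)$, with value $L_*=\rho(\nu_*)^2/2$. The third is the saddle point $z_0=(0,u_0,0)$, where $u_0=\rho(0)/\|S_0\|$.

### C. A normal form for the criterion

**Proposition 1.** *There are a fixed box $Q=[-A,A]\times[0,A]\times I$ and a choice $t=O(\epsilon)$ in (6) with the following property. Almost surely, for all large $n$, there exist $U,V\in\mathcal C^2(Q)$ such that:*

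*(a) If $z(\phi)\in Q$, then $F(\phi)=\epsilon^2\{U(z)+\epsilon|V(z)|\}$. If $F(\phi)\le\epsilon^2L_*$, then $z(\phi)\in Q$, with $|a|,u\le A/2$.*

*(b) In $\mathcal C^2(Q)$, $U=L_*-L+O(\epsilon)$ and $V=\gamma\{Ba+u\beta(\nu)\}+O(\epsilon)$.*

*(c) On the axis $a=\nu=0$, both $V$ and $\partial_aU$ are $O(\epsilon^2)$.*

*(d) $U$ has critical points $\tilde z_\pm=z_\pm+O(\epsilon)$, and $V(\tilde z_\pm)=O(\epsilon^2)$.*

*Proof.* We first treat $f_T$, uniformly for $|t|\le t_0$. By Lemma 2(c), we may fix $t_0>0$ so small that $g_t$ still satisfies Lemma 2(a). The corresponding function $L_t$ has the same maximizers $z_\pm$ and the same maximum $L_*$.

*Localization.* For some probability measure $\Pi$ on $[-M,M]$,

$$p_\phi/N-1=mH_1+(m^2+v)\int S_x\,d\Pi(x).$$

Consider all functions $r_1H_1+r_2\int S_x\,d\Pi$ with $|r_1|+|r_2|=1$. They form a compact subset of $L^2[-1,1]$. None vanishes identically on $[-1,1]$, since each is entire and has inner products $r_1,r_2$ with $H_1,H_2$.

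Set $|\phi|_*=|m|+v$. It follows that $\int_{-1}^1(p_\phi/N-1)^2\ge c|\phi|_*^2$. We also have $|p_\phi/N-1|\le C|\phi|_*e^{C|y|}$. Restricting the integral in (3) to $[-1,1]$ for the lower bound, we get

$$c|\alpha|_*^2-C\epsilon^2\le\mathcal R(\phi,\alpha)\le C(|\alpha|_*^2+\epsilon^2)\qquad\text{on }\Phi^2.$$

In particular, $\min_\alpha\mathcal R(\phi,\alpha)\le C\epsilon^2$. Hence every $\alpha$ that maximizes $f_T(\phi,\cdot)$ to within $\epsilon^2$ satisfies $|\alpha|_*\le C\epsilon$. Likewise, $\max_\alpha f_T(\phi,\alpha)\le(L_*+1)\epsilon^2$ implies $|\phi|_*\le C\epsilon$.

Choose $A$ larger than twice these constants, and larger than $2\max_I\rho(\nu)/\|S_\nu\|$.

*Expansion.* Let $z'$ be the coordinates of $\alpha$, and let $\mathcal D_\epsilon(z)=\epsilon^{-2}\mathcal D(\phi)$. Formulas (3) and (4) give

$$\begin{aligned}\mathcal D_\epsilon(z)&=\tfrac12\|g_t\|^2-L_t(z)+O(\epsilon),\\ \epsilon^{-2}f_T&=\mathcal D_\epsilon(z)-\mathcal D_\epsilon(z')-\frac{\gamma\epsilon}2\big\langle w_z-w_{z'},(w_{z'}-g_t)^2\big\rangle+O(\epsilon^2).\end{aligned}$$

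For the second line, expand the two factors in

$$\mathcal R(\phi,\alpha)-\mathcal D(\alpha)=\int\big\{(p_\phi/p_\alpha)^\gamma-1\big\}\varphi(p_\alpha/p_T)\,p_T.$$

Both expansions hold in $\mathcal C^4$ on $Q$ and $Q^2$ respectively. Indeed, the integrands are smooth in $(\epsilon,z,z')$, with derivatives dominated by $Ce^{C|y|}N(y)$.

The maximum over $z'\in Q$ is therefore attained in one of two small fixed balls about $z_\pm$, on which the function is strongly concave. Points of these balls have means close to $0$ and $\pm\nu_*$, and satisfy $\lambda(1-\lambda)\ge c\epsilon$. Since $\eta\le\epsilon^2$, they are coordinates of points of $\Phi$. So for $z(\phi)\in Q$,

$$\epsilon^{-2}\max_\alpha f_T(\phi,\alpha)=\max\{G_+(z),G_-(z)\},$$

where $G_\pm$ are the maxima over the two balls.

Since $p_T$ is even, the reflection $(a,u,\nu)\mapsto(-a,u,-\nu)$ preserves $\mathcal D_\epsilon$ and exchanges $G_+$ and $G_-$. By the implicit function theorem, $\mathcal D_\epsilon$ has two minimizers $z_\pm+O(\epsilon)$. The maximizers defining $G_\pm$ differ from these by $O(\epsilon)$ in $\mathcal C^2(Q)$. Thus, in $\mathcal C^2(Q)$,

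$$G_\pm(z)=\mathcal D_\epsilon(z)-\min_Q\mathcal D_\epsilon-\frac{\gamma\epsilon}2\big\langle w_z-w_{z_\pm},(w_{z_\pm}-g_t)^2\big\rangle+O(\epsilon^2).$$

Put $U=(G_++G_-)/2$ and $V=(G_+-G_-)/(2\epsilon)$. Since $w_{z_\pm}=w_e\pm w_o$,

$$U=L_*-L_t+O(\epsilon),\qquad V=\gamma\langle w_z,\chi+tw_og_1\rangle+O(\epsilon).\tag{8}$$

By reflection, $V$ and $\partial_aU$ vanish on the axis.

*Choice of $t$.* Near $z_+$, the function $U$ has a unique critical point $\tilde z_+=z_++O(\epsilon)$, continuous in $t$. Lemma 2 and (8) give $V(\tilde z_+)=\gamma t+O(\epsilon)$. Since $\gamma\ne0$, the intermediate value theorem provides $t=O(\epsilon)$ with $V(\tilde z_+)=0$. By reflection, $V(\tilde z_-)=0$ as well. For this $t$, (8) is statement (b).

*Passage to the sample.* Keep $\epsilon$ and $\eta$ fixed. Almost surely, $f_n\to f_T$ uniformly on $\Phi^2$ and in $\mathcal C^4(Q^2)$. The localization therefore applies to $f_n$ for large $n$, and its two nondegenerate local maxima converge to $G_\pm$ in $\mathcal C^2(Q)$. Define $U$ and $V$ from these maxima. Eventually they are within $\epsilon^2$ of their population versions in $\mathcal C^2(Q)$, which gives (a)–(d). ∎

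Until the end of Section III, we fix a sample for which Proposition 1 and Lemma 1 apply. Write

$$W_\sigma=U+\epsilon\sigma V,\qquad\Sigma(z)=\{\sigma\in[-1,1]:\sigma V(z)=|V(z)|\}.$$

The subgradients of $U+\epsilon|V|$ at $z$ are the vectors $\nabla W_\sigma(z)$ with $\sigma\in\Sigma(z)$. If $\Sigma(z)$ contains a number of modulus less than 1, then $V(z)=0$.

**Proposition 2.** *(a) We have $\min_{\partial\Phi}F=\epsilon^2\{L_*-\rho(M)^2/2+O(\epsilon)\}$. Admissible points satisfy $z\in\operatorname{int}Q$ and $u\ge c$. Each $\lambda\in[\tau,1-\tau]$ is the proportion of some admissible point.*

*(b) An admissible stationary point is of one of two kinds.*

- *First kind: $|\lambda-\frac12|\le C\sqrt\epsilon$ and $F\ge\epsilon^2\{U(z_0)-C\epsilon^2\}$.*
- *Second kind: $z=z_\pm+O(\epsilon)$, $\min(\lambda,1-\lambda)\le C\epsilon$ and $F\le C\epsilon^3$.*

*(c) There are at most four points of the second kind, and they include all minimizers of $F$. Between two distinct ones, $D_\psi>0$. At each of them,*

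$$V=0,\qquad\nabla U=-\epsilon\sigma\nabla V\ \text{ with }|\sigma|<1,\qquad\partial_aV\ne0,\qquad XV\ne0.$$

*Proof.* Part (a). Consider a boundary point with $F\le\epsilon^2L_*$, so that $z\in Q$. If $\lambda\in\{\eta,1-\eta\}$, then $u=O(\epsilon)$ and $L\le C\epsilon$. If one mean is $\pm M$, then $|\nu|=M+O(\epsilon)$ and $L\le\rho(M)^2/2+C\epsilon$. This bound is attained up to $O(\epsilon)$ by taking $a=0$, $u=\rho(M)/\|S_M\|$ and one mean equal to $M$. The formula for the minimum follows.

Admissible points therefore have $z\in Q$ and $L\ge\rho(M)^2/4$. This forces $u\ge c$, and the margins in Proposition 1(a) put $z$ in the interior of $Q$.

Given $\lambda\in[\tau,1-\tau]$, choose means with $a=0$ and $u=u_0$. Then $\nu=O(\sqrt\epsilon)$ and $L=\rho(0)^2/2+O(\epsilon)$. This point is admissible because $\rho(0)>\rho(M)$.

Part (b). The equation $\nabla W_\sigma=0$ gives $\nabla L=O(\epsilon)$. So $z$ is within $O(\epsilon)$ of $z_0$, $z_+$ or $z_-$.

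Near $z_0$ we have $\nu=O(\epsilon)$ and $|\Delta|\ge c\sqrt\epsilon$, whence $1-2\lambda=O(\sqrt\epsilon)$. The lower bound on $F$ follows from $\nabla U(z_0)=O(\epsilon)$.

Near $z_\pm$ we have $\lambda(1-\lambda)=v/\Delta^2=O(\epsilon)$ and $U+\epsilon|V|=O(\epsilon)$.

Part (c). Near $z_\pm$, the function $\max(W_1,W_{-1})$ is strictly convex. This leaves at most one stationary value of $z$ on each side, with two labelings. These points have distinct sign patterns of $(\xi,\Delta)$, so $D_\psi>0$ between them.

Evaluation at $z_+$ gives $\min F=O(\epsilon^3)$. Minimizers are thus admissible and stationary. They cannot be of the first kind, because $U(z_0)\ge c$.

At a point of the second kind, $\nabla U(z)=-\epsilon\sigma\nabla V(z)$ with $\sigma\in\Sigma(z)$. Let $\mathcal H$ be the average Hessian of $U$ on the segment from $\tilde z_\pm$ to $z$. It is bounded and uniformly positive definite, and $z-\tilde z_\pm=-\epsilon\sigma\mathcal H^{-1}\nabla V(z)$. Proposition 1(d) yields

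$$V(z)+\epsilon\sigma\,\nabla V(z)^{\top}\mathcal H^{-1}\nabla V(z)=O(\epsilon^2).$$

The two terms on the left cannot have opposite signs. The quadratic form is at least $c$, because $\partial_aV=\gamma B+O(\epsilon)$. Hence $\sigma=O(\epsilon)$, and so $V(z)=0$. Finally, $\beta(\pm\nu_*)=0$ gives $XV=\gamma B+O(\epsilon)\neq0$. ∎

## III. Behavior of the sequence $\phi^k$

Call a point *central* if it is admissible and $\lambda\in[\tau/2,1-\tau/2]$. At central points, $b$ is bounded and $\Delta,\nu=O(\sqrt\epsilon)$. The next lemma shows that once the means are nearly optimal, the proportion cannot move.

**Lemma 3.** *There is $c_1>0$ such that a central point is locked whenever, for some $\sigma\in\Sigma(z)$,*

$$|\partial_aW_\sigma|\le c_1\epsilon,\qquad|ZW_\sigma|\le c_1\sqrt\epsilon.$$

*Proof.* Take $c_1\le1$. Since $\partial_aW_\sigma=a+O(\epsilon)$, we have $a=O(\epsilon)$. The point is thus within $O(\sqrt\epsilon)$ of the axis. Also $\beta(\nu)=O(|\nu|^3)$, because $\beta$ is odd and $\beta'(0)=0$. Proposition 1(b),(c) then gives

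$$\partial_aW_\sigma=a+\epsilon\sigma\gamma B+O(\epsilon^{3/2}),\qquad V=\gamma Ba+O(\epsilon^{3/2}).$$

Eliminating $a$ and using $\sigma V\ge0$, we find

$$|V|+\epsilon|\sigma|(\gamma B)^2\le|\gamma B|c_1\epsilon+O(\epsilon^{3/2}).$$

For small $c_1$, this implies $|\sigma|\le\frac12$, and hence $V=0$.

Since $L$ is even in $\nu$, we have $\partial_\nu W_\sigma=O(\sqrt\epsilon)$. Formula (5) gives $|XW_\sigma|\le Cc_1\epsilon+O(\epsilon^{3/2})$, while $XV=\gamma B+O(\epsilon)$. For small $c_1$, we can therefore find $\sigma'\in[-1,1]$ with $XW_{\sigma'}=0$.

Suppose that $F(\lambda',\mu)\le F(\lambda,\mu)$. Then $(\lambda',\mu)$ is admissible, and its coordinates are

$$z(r)=(a+r,\ u+\nu r-\epsilon r^2,\ \nu-2\epsilon r),\qquad r=(\lambda'-\lambda)\Delta/\epsilon.$$

Proposition 1(a) gives $|r|\le A$, and the arc from $z(0)$ to $z(r)$ lies in $Q$. Along this arc, $W_{\sigma'}$ has derivative zero at the origin and second derivative $1+O(\epsilon)$. Moreover, $U+\epsilon|V|\ge W_{\sigma'}$, with equality at the origin. Hence $r=0$, that is, $\lambda'=\lambda$. ∎

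**Proposition 3.** *(a) Let $\phi^0$ be admissible, with $\lambda^0\in[\tau,1-\tau]$. In the two-step algorithm, $\lambda^k$ is eventually constant, and*

$$\sum_{k\ge0}|\lambda^{k+1}-\lambda^k|\le C\epsilon^{1/3},\qquad\inf_kF(\phi^k)\ge c\epsilon^2.$$

*If also $|\lambda^0-\frac12|\ge\tau$, no limit point is stationary.*

*(b) Let $\lambda\in[\tau,1-\tau]$, and let $\mu$ minimize $F(\lambda,\cdot)$. Then $(\lambda,\mu)$ is admissible and locked. If $|\lambda-\frac12|\ge\tau$, the one-step algorithm started in a small enough neighborhood of this point satisfies $\lim F(\phi^k)\le C\epsilon^3$.*

*Proof.* Part (a). Put $\delta_k=\epsilon^{-2}\{F(\phi^k)-F(\phi^{k+1})\}$, so that $\delta_k\geq0$ and $\sum\delta_k\le L_*$. Suppose that $\phi^0,\dots,\phi^J$ are central. The constants below do not depend on $J$.

By (2) and Lemma 1, for $k\le J$,

$$|\lambda^{k+1}-\lambda^k|\le C\epsilon,\qquad|b^{k+1}-b^k|\le C\epsilon\sqrt{\delta_k}.\tag{9}$$

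For $k<J$, optimality of $\mu^{k+1}$ gives $\epsilon^2\nabla_\mu W_\sigma+\nabla_\mu D_\psi=0$ for some $\sigma\in\Sigma(z^{k+1})$. Translation and dilation of the means both move $b$ at speed $O(\sqrt\epsilon)$. Lemma 1 and (9) therefore give

$$|\partial_aW_\sigma(z^{k+1})|\le C\sqrt{\epsilon\delta_k},\qquad|ZW_\sigma(z^{k+1})|\le C\sqrt{\delta_k/\epsilon}.\tag{10}$$

In particular $a^k=O(\sqrt\epsilon)$, and so $\Delta^km^k=O(\epsilon^2)$, for $1\le k\le J$. Now

$$\log\frac\lambda{1-\lambda}+\lambda\Delta^2=\xi+\frac{\Delta^2}2+\Delta m,$$

and the left side has $\lambda$-derivative at least 4. It follows that

$$|\lambda^{k+1}-\lambda^k|\le C(\epsilon\sqrt{\delta_k}+\epsilon^2),\qquad1\le k<J.\tag{11}$$

If the left side of (11) is nonzero, then $\phi^k$ is not locked. Lemma 3 and (10) then force $\delta_{k-1}\ge c\epsilon^2$. Inserting this in (11) gives

$$|\lambda^{k+1}-\lambda^k|\le C(\delta_{k-1}+\delta_k),\qquad1\le k<J.\tag{12}$$

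Let $K$ be the first index with $\delta_K\le\epsilon^{4/3}$. Then $K\le L_*\epsilon^{-4/3}$. By (9), (11) and the Cauchy–Schwarz inequality, the steps with $k\le K+1$ and $k<J$ move $\lambda$ in total by at most

$$C\epsilon+C\epsilon\sqrt{K+1}+C(K+1)\epsilon^2=O(\epsilon^{1/3}).$$

Suppose that further steps remain before $J$. At $z^{K+1}$, (10) and (7) give $a=O(\epsilon)$ and $u\|S_\nu\|-\rho(\nu)=O(\epsilon^{1/6})$. Thus $L(z^{K+1})\ge\rho(0)^2/2-C\epsilon^{1/3}$. On the other hand, every central point satisfies

$$L\le\rho(0)^2/2+C\epsilon.\tag{13}$$

Therefore $\sum_{K<k<J}\delta_k\le C\epsilon^{1/3}$. By (12), the remaining steps also contribute $O(\epsilon^{1/3})$.

Together with (9), this shows that $\phi^{J+1}$ is central. By induction all iterates are central, and the bound on the sum follows. Since $\delta_k\to0$, the iterates are eventually locked.

The lower bound on $F$ follows from (13) and $\rho(0)<\rho(\nu_*)$. If $|\lambda^0-\frac12|\ge\tau$, every limit point is admissible and has proportion at distance at least $\tau/2$ from $\{0,\frac12,1\}$. By Proposition 2(b), it is not stationary.

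Part (b). The point is admissible by Proposition 2(a). Optimality of $\mu$ gives $\partial_aW_\sigma=ZW_\sigma=0$ for some $\sigma\in\Sigma(z)$, so Lemma 3 applies.

If $|\lambda-\frac12|\ge\tau$, compare with a point of proportion $\lambda$ and coordinates $z'=(0,u_0,\nu)$. Here $c\epsilon\le\nu^2\le C\epsilon$. Since $\rho''(0)>0$, (7) and Proposition 1(b) give

$$U(z')+\epsilon|V(z')|\le U(z_0)-c\nu^2+O(\epsilon^{3/2})\le U(z_0)-c\epsilon.$$

Near $(\lambda,\mu)$, the criterion is thus lower than at any stationary point of the first kind. The limit points of the one-step algorithm must be of the second kind. ∎

One might hope to avoid this failure by starting close to the estimator. The next proposition rules this out.

**Proposition 4.** *There is $\zeta>0$, depending on $\epsilon$ and the sample, such that the following holds on $\{\phi^0:F(\phi^0)<\min F+\zeta\}$.*

*(a) The one-step algorithm converges to a minimizer of $F$.*

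*(b) The two-step algorithm has $\lambda^k=\lambda^1$ for all $k\ge1$. Outside a Lebesgue-null set of starts, it has no stationary limit point.*

*Proof.* Recall that $\nabla_1D_\psi(\phi,\phi)=0$. By Proposition 2(c), each minimizer $\hat\phi$ lies in a small open box of admissible points, in the variables $(\lambda,\mu)$, with the following properties.

1. The only stationary point in the closure of the box is $\hat\phi$.
2. For $\phi,\phi'$ in the box, and for both $\partial=\partial_\lambda$ and $\partial=\partial_{\mu_1}+\partial_{\mu_2}$,
$$\big|\partial\{\epsilon^2U+D_\psi(\cdot,\phi')\}(\phi)\big|<\epsilon^3|\partial V(\phi)|.$$
3. Between different boxes, $D_\psi$ is bounded below by a positive number.

Choose $\zeta$ below that number, and so small that the level set lies in the union of the boxes. By (2) and its one-step analogue, all iterates and intermediate points stay in the box containing $\phi^0$. Property 1 now proves (a).

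By property 2, a minimizer in either block must lie on $\{V=0\}$. Hence

$$V(\lambda^{k+1},\mu^k)=V(\lambda^{k+1},\mu^{k+1})=0\qquad(k\ge0).$$

The same property makes $V$ strictly monotone in $\lambda$ on the box. Therefore $\lambda^{k+2}=\lambda^{k+1}$.

A stationary limit point would have to be $\hat\phi$. This requires $\lambda^1=\hat\lambda$, and thus $V(\hat\lambda,\mu^0)=0$. Since $\nabla_\mu V\ne0$, this equation confines $\phi^0$ to a null set. ∎

We collect these results.

**Conclusion 1.** *Let $\gamma\ne0$, $M>0$ and $\tau\in(0,\frac14)$, and let $\psi$ be as in Section I. For every small $\epsilon$, there is an even density $p_T$ with $|p_T/N-1|\le C\epsilon$ and the following property. If $0<\eta\le\epsilon^2$ and the sample is i.i.d. from $p_T$, then almost surely, for all large $n$:*

1. *We have $\min F\le C\epsilon^3$. At every minimizer, one proportion is $O(\epsilon)$ and $F$ is not differentiable.*
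2. *Every $\lambda^0\in[0,1]$ at distance at least $\tau$ from $\{0,\frac12,1\}$ is the proportion of some admissible start. From every such start, the two-step algorithm satisfies $|\lambda^k-\lambda^0|\le C\epsilon^{1/3}$ and $F(\phi^k)\ge c\epsilon^2$ for all $k$, and has no stationary limit point.*
3. *From almost every start in a neighborhood of the minimizers, the two-step algorithm has no stationary limit point. From every start in that neighborhood, the one-step algorithm converges to a minimizer.*

**Remark 1.** The proofs use the sample only through the hypothesis of Lemma 1 and the closeness of $f_n$ to $f_T$. For fixed $\epsilon$ and $\eta$, the conclusion therefore persists under all small enough uniform perturbations of $p_T/N$, symmetric or not. For each large $n$, the samples concerned also contain a set of positive Lebesgue measure. They thus have positive probability under every member of the model.

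## IV. An example with a single outlier

We now take $\gamma=-\kappa<0$, with arbitrary $\eta$ and $M$. The true density is $p_T=p_{\phi_T}$, where $\phi_T=(\lambda_T,\mu_{T,1},\mu_{T,2})\in\operatorname{int}\Phi$ and $\mu_{T,1}>\mu_{T,2}$. Constants may now depend on $\phi_T$ and $\eta$. We write $N_j=N(\cdot-\mu_j)$.

The function $\mathcal D$ vanishes only at $\phi_T$ and at its relabeled version. Its Hessian at $\phi_T$ is the Fisher information $\mathcal J$. This matrix is positive definite, because $N_1-N_2$, $N_1'$ and $N_2'$ are linearly independent.

**Lemma 4.** *The vector $x=(x_0,x_1,x_2)^\top=\mathcal J^{-1}(1,0,0)^\top$ satisfies $x_0>0>x_1$.*

*Proof.* Positive definiteness gives $x_0>0$. Work at $\phi_T$, and put

$$q(y)=\frac d{dy}\big\{x\cdot\nabla_\phi\log p_\phi(y)\big\},\qquad\Psi(y)=\int_{\mu_2}^{\mu_1}N(y-r)\,dr.$$

After integration by parts, the equations defining $x$ read

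$$\int q\Psi=1,\qquad\int qN_1=\int qN_2=0.$$

Since $N_1/N_2$ is strictly increasing, $q$ changes sign at least twice.

Let $s=\xi+\Delta y$ and $h=(1+e^{-s})^{-1}$. Differentiating the score gives

$$\frac q{h(1-h)}=x_1e^s+x_2e^{-s}+(x_1-x_2)s+\text{constant}.$$

The $s$-derivative of the right side is $(1+e^{-s})(x_1e^s-x_2)$. Hence $x_1x_2>0$, the function $q$ has exactly two zeros, and it has the sign of $-x_1$ between them.

The ratio $\Psi/N_2$ is a positive mixture of powers of $N_1/N_2$ with exponents in $(0,1)$. It is therefore a strictly concave function of $N_1/N_2$. Subtracting a chord, we find $k_1,k_2$ such that $\Psi-k_1N_1-k_2N_2$ is positive between the zeros of $q$ and negative outside. Its integral against $q$ equals 1 and has the sign of $-x_1$. ∎

**Proposition 5.** *Let $\gamma<0$, and let $y_1,\dots,y_{n-1}$ be i.i.d. from $p_{\phi_T}$. There is a nonrandom open ball $\mathcal O\subset\Phi$, with $\inf_{\mathcal O}\lambda>\lambda_T$, such that the following holds almost surely for all large $n$. For each $\phi^0\in\mathcal O$, there is a value $y_n\in[c\log n,C\log n]$ for which:*

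*(a) The point $\phi^0$ is admissible. The two-step algorithm has $\lambda^k=\lambda^0$ for every $k$, and has no stationary limit point.*

*(b) The minimizers of $F$, up to relabeling, are within $o(1)$ of $\phi_T$. So are all limit points of the one-step algorithm started at $\phi^0$. The $o(1)$ is uniform in $\phi^0$ as $n\to\infty$.*

*Proof.* Let $\mathcal N\subset\operatorname{int}\Phi$ be a small closed ball about $\phi_T$, on which $\mu_1>\mu_2$ and $\mathcal D$ is strongly convex. Let $\ell$ range over the values of $\mu_1$ in $\mathcal N$, and put

$$y_n=\frac{\log n}{\kappa(M-\ell)}.$$

All estimates below are uniform in $\ell$. Lemma 1 applies with a small fixed $c_0$.

*Contribution of the outlier.* We have $f_n=f_n^0+\Omega$, where $f_n^0\to f_T$ in $\mathcal C^1(\Phi^2)$ and

$$\Omega=\frac1{\kappa n}\Big(\frac{p_\alpha(y_n)}{p_\phi(y_n)}\Big)^\kappa>0.$$

Taking $\alpha=\phi_T$ shows that $F\ge\mathcal D-o(1)$ on $\Phi$. Let $\bar\alpha$ be the larger mean of $\alpha$. For $\phi\in\mathcal N$,

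$$\begin{aligned}\log\Omega&=\kappa y_n(\bar\alpha-M+\ell-\mu_1)+O(1),\\ \nabla_\phi\log\Omega&=-\kappa(1/\lambda,\ y_n-\mu_1,\ 0)+o(1).\end{aligned}\tag{14}$$

Taking $\bar\alpha=M$, we see that

$$\phi\in\mathcal N\ \text{ and }\ F(\phi)\le1\quad\Longrightarrow\quad\mu_1\ge\ell-o(1).\tag{15}$$

*Two kinds of maximizers.* Put $M'=(M+\mu_{T,1})/2$. Call $\alpha$ *ordinary* if $\bar\alpha\le M'$, and *remote* if $\bar\alpha\ge M'$. Take the diameter of $\mathcal N$ smaller than $M-M'$. Then $\Omega$ and $\nabla_\phi\Omega$ tend to zero uniformly for $\phi\in\mathcal N$ and ordinary $\alpha$.

By (3), the maximum over ordinary $\alpha$ is $\mathcal D(\phi)+o(1)$. It is attained within $o(1)$ of $\phi_T$ or of its relabeled version. Thus every ordinary maximizer $\alpha$ satisfies

$$\nabla_\phi f_n(\cdot,\alpha)=\nabla\mathcal D+o(1)\quad\text{throughout }\mathcal N.\tag{16}$$

For remote $\alpha$, write $\mathcal R=\int p_\phi^{-\kappa}\omega_\alpha$. Here $\omega_\alpha\ge0$ is independent of $\phi$ and is not identically zero. Then

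$$\partial_\lambda\mathcal R+\frac\kappa\lambda\mathcal R=\frac\kappa\lambda\int p_\phi^{-\kappa-1}N_2\,\omega_\alpha>0.$$

By compactness, this quantity and $\mathcal R$ are both at least some $r_0>0$. Shrink $\mathcal N$ until $\mathcal D$ and $|\partial_\lambda\mathcal D|+\kappa\mathcal D/\lambda$ are at most $r_0/2$ on it.

Suppose that $\phi\in\mathcal N$, that $\alpha$ is remote and that $f_n(\phi,\alpha)\ge0$. Then $\Omega\ge\mathcal R-\mathcal D-o(1)\ge r_0/3$. Substitution in (3) and (14) gives

$$\partial_\lambda f_n\le-r_0/3,\qquad\partial_{\mu_1}f_n\le-cy_n,\qquad\mu_1\le\ell+o(1).\tag{17}$$

Since $F\ge0$, this applies to every remote maximizer.

*Choice of $\mathcal O$.* Fix $\zeta\in(0,1)$ so small that two things hold for large $n$. First, $\{F\le\zeta\}$ lies in the union of $\mathcal N$ and its relabeled copy. Second, $D_\psi>\zeta$ between these two sets. A start in $\mathcal N\cap\{F\le\zeta\}$ is then admissible, and both algorithms remain in this set.

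By Lemma 4 and the inverse function theorem, we can choose a small $\vartheta>0$, then a small $r>0$, and a point $\phi^\dagger\in\operatorname{int}\mathcal N$ such that

$$\nabla\mathcal D(\phi^\dagger)=r(1,\vartheta,0),\qquad\lambda^\dagger>\lambda_T,\qquad\mu_1^\dagger<\mu_{T,1},\qquad\mathcal D(\phi^\dagger)<\zeta/2.$$

Let $\mathcal O$ be the open ball of small radius $\delta$ about $\phi^\dagger$. Restrict $\ell$ to $[\mu_1^\dagger-2\delta,\mu_1^\dagger+2\delta]$, an interval lying strictly below $\mu_{T,1}$.

With $C_1=1+\max_{\mathcal N}|\nabla\mathcal D|$, put

$$\mathcal S=\{\phi\in\mathcal N:\ |\lambda-\lambda^\dagger|<\delta,\ F(\phi)<\mathcal D(\phi^\dagger)+C_1\delta\}.$$

Strong convexity gives, on $\mathcal N$,

$$\mathcal D(\phi)\ge\mathcal D(\phi^\dagger)+r(\lambda-\lambda^\dagger)+r\vartheta(\mu_1-\mu_1^\dagger)+c|\phi-\phi^\dagger|^2.$$

Together with (15) and $F\ge\mathcal D-o(1)$, this puts $\mathcal S$ within $C\sqrt\delta$ of $\phi^\dagger$ for large $n$. We fix $\delta$ so small that $F<\zeta$ on $\mathcal S$ and, for $\phi,\phi'\in\mathcal S$,

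$$\partial_\lambda\mathcal D(\phi)\ge r/2,\qquad\partial_{\mu_1}\mathcal D(\phi)\ge r\vartheta/2,\qquad|\nabla_1D_\psi(\phi,\phi')|\le r\vartheta/4.\tag{18}$$

*Choice of $y_n$.* Call a point *tied* if it has both an ordinary and a remote maximizer. Let $\phi^0\in\mathcal O$. At the left endpoint of the range of $\ell$, it has no remote maximizer, by (17). At the right endpoint, (15) gives $F(\phi^0)>1$, so it has no ordinary maximizer.

The two partial maxima are continuous in $\ell$, so some intermediate value makes $\phi^0$ tied. Fix this value. Then $F(\phi^0)=\mathcal D(\phi^0)+o(1)$, and $\phi^0\in\mathcal S$.

*The two-step iterates.* We claim that every tied point $(\lambda,\mu)\in\mathcal S$ is locked. A competitor $(\lambda',\mu)$ with no larger value of $F$ lies in $\mathcal N$, and so does the segment joining the two points.

- If $\lambda'>\lambda$, keep an ordinary maximizer $\alpha$ fixed. By (16), (18) and convexity of $\mathcal D$, the function $f_n(\cdot,\alpha)$ increases strictly from $(\lambda,\mu)$ to $(\lambda',\mu)$.
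- If $\lambda'<\lambda$, keep a remote maximizer $\alpha$ fixed. The function $f_n(\cdot,\alpha)$ starts nonnegative, and by (17) has negative $\lambda$-derivative wherever it is nonnegative. It again increases strictly from $(\lambda,\mu)$ to $(\lambda',\mu)$.

Both cases give $F(\lambda',\mu)>F(\lambda,\mu)$, which proves the claim.

Suppose that $\phi^k\in\mathcal S$ is tied. Then $\lambda^{k+1}=\lambda^k$, and so $\phi^{k+1}\in\mathcal S$. If all maximizers at $\phi^{k+1}$ were ordinary, decreasing $\mu_1$ would lower $F+D_\psi(\cdot,\phi^k)$, by (16) and (18). If all were remote, increasing $\mu_1$ would lower it, by (17) and (18). Hence $\phi^{k+1}$ is tied. By induction, $\lambda^k=\lambda^0$ for all $k$.

*Stationary points.* Let $\phi\in\mathcal N$ be stationary, with $F(\phi)\le\zeta$. Then $\Omega(\phi,\cdot)$ is bounded, and zero is a convex combination of gradients at maximizers.

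The ordinary gradients satisfy (16). By (14) and (17), the remote ones have bounded $\lambda$- and $\mu_2$-components, and a $\mu_1$-component at most $-cy_n$. Their total weight is therefore $O(1/y_n)$. It follows that

$$\nabla\mathcal D(\phi)=(0,s,0)+o(1)\quad\text{with }s\ge0,$$

where $s>0$ only if there is a remote maximizer. In that case $\mu_1\le\ell+o(1)<\mu_{T,1}$. In either case, strong convexity gives

$$c|\phi-\phi_T|^2\le\nabla\mathcal D(\phi)\cdot(\phi-\phi_T)\le o(1).$$

So all such stationary points are within $o(1)$ of $\phi_T$. Since $\lambda^0-\lambda_T$ is bounded below, this completes (a). It also proves the statement about the one-step algorithm.

Finally, (17) excludes remote maximizers at $\phi_T$, so $F(\phi_T)=o(1)$. Up to relabeling, the minimizers of $F$ are therefore among these stationary points. ∎

**Remark 2.** An exact initial tie is not needed. For fixed $n$, perturb the start and the outlier slightly. Since the original start was locked, $\lambda^1$ remains close to $\lambda^0$. Then $\phi^0$ and $\phi^1$ lie in $\mathcal S$, and the argument above shows that $\phi^1$ is tied. The proportion is frozen from the first iteration on.

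## V. Conclusions

The stationarity result for the one-step algorithm does not extend to the two-step algorithm when differentiability is dropped. This answers the question in Remark 1 of [1]. It also shows that Conclusion 2 of [1] fails for the two-step algorithm, for every $\gamma\ne0$, even when the level-set condition holds. A different $\psi$ within our class does not help, and neither does a lower initial level.

The first example requires the bound $\eta$ to be small, and its true density is specially constructed. The second allows any $\eta$ and any interior true mixture with distinct means. It requires $\gamma<0$ and an outlier chosen according to the start and the sample. We do not know whether an analogue of the second example exists for $\gamma>0$.

Both examples rest on the supremum in (1). They do not concern the density power divergence or the kernel-based criterion of [1] where these are differentiable. For the supremal criterion, the joint update of proportions and means has a guarantee that the separate updates lack.
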